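# Safe Alternating Updates in Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Policy-Model Iteration (SPMI) improves the policy and the transition model of a configurable MDP until no expected relative advantage exceeds $\epsilon$. We ask how many updates are needed to reach such a pair when the process is known and finite, the two spaces are compact and convex, each update changes only the policy or only the model, and performance must not drop. For horizon $H=1/(1-\gamma)$, we give an algorithm that uses at most $9H/\epsilon$ updates. For $\gamma\ge1/2$ and small $\epsilon$, we show that SPMI can need $\Omega(H^2/\epsilon^2)$ updates however it selects its targets. We also prove lower bounds for learners with unlimited computation. With parametric policy spaces, our rate is optimal in $\epsilon$, and optimal jointly in $H$ and $\epsilon$ up to one logarithm. For fixed $\gamma$ and a fixed number $M\ge2$ of vertex models, the worst case over policy spaces is $\Theta(\epsilon^{-(1-1/M)})$. With unconstrained policies and many vertex models, $\epsilon^{-1+o(1)}$ updates are still necessary.

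## 1. Introduction

A Configurable Markov Decision Process (Conf-MDP), introduced by Metelli, Mutti and Restelli (2018), lets a learner choose the transition model as well as the policy. A driver may adjust the vehicle, or a supervisor may adapt a teaching platform to a student. The two kinds of change are often made at different times or by different parties, and changing the environment is usually expensive. In a critical application, every intermediate model-policy pair must also perform acceptably.

Their algorithm, SPMI, ensures safety by maximizing a lower bound on the performance improvement, in the tradition of Conservative and Safe Policy Iteration (Kakade & Langford, 2002; Pirotta et al., 2013). By their Theorem 4.1, an iteration changes only one of the two components unless a step size equals one. The usual analysis of conservative methods bounds the number of iterations by $O(H^2/\epsilon^2)$. A sharper bound or a better choice of targets might reduce this number.

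In this paper, we determine how far it can be reduced by any safe learner that changes one component at a time. Table 1 summarizes the results. The lower bounds are geometric: the safe pairs form a long, narrow corridor, and knowing its shape does not allow the learner to skip it.

*Table 1. Worst-case number of updates, for $\gamma\ge1/2$ and small $\epsilon$. Except in the last row, the lower bounds use parametric policy spaces.*

| Learner and setting | Upper bound | Lower bound |
|---|---|---|
| SPMI | $8H^2/\epsilon^2$ (greedy targets) | $\Omega(H^2/\epsilon^2)$ (any targets) |
| Best learner | $9H/\epsilon$ | $\Omega\big(H/(\epsilon\log(H/\epsilon))\big)$ |
| Best learner, fixed $\gamma$ | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| Best learner, fixed $\gamma$ and $M$ | $O(\epsilon^{-(1-1/M)})$ | $\Omega(\epsilon^{-(1-1/M)})$ |
| Best learner, fixed $\gamma$, unconstrained policies | $O(1/\epsilon)$ | $\epsilon^{-1+o(1)}$ |

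Later work on Conf-MDPs showed that global optimization is NP-hard (Silva et al., 2019) and derived improvement bounds under Lipschitz assumptions (Metelli, 2024). Deployment-efficient reinforcement learning (Huang et al., 2022) also counts deployed changes, but its obstacle is exploration. Likewise, the $\Omega(\epsilon^{-2})$ bound for smooth nonconvex optimization (Carmon et al., 2020) counts queries to an unknown function. We know of no earlier sharp bound for the quantity studied here.

Three of our ingredients have classical sources. Overshooting a coordinate optimum is the idea behind over-relaxation for linear systems and sampling (Young, 1954; Adler, 1981). Our packing argument shifts points along normal vectors, as in Dudley (1974). The squaring chain in Appendix B.4 is a complex version of Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013).

Section 2 sets up the problem. Section 3 bounds the return when one component is left behind, and Section 4 turns this bound into an algorithm. Section 5 presents the lower bounds and the exact rate for $M$ vertex models. Proofs are in Appendices A and B.

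## 2. Preliminaries

We consider a Conf-MDP $(\mathcal S,\mathcal A,R,\gamma,\mu,\mathcal P,\Pi)$ with finite state and action spaces and rewards in $[0,1]$. The model space $\mathcal P$ and the policy space $\Pi$ are compact and convex. A space is *parametric* if it is given as the convex hull of finitely many vertices. In that case we write $P_\omega=\sum_i\omega_iP_i$ and $\pi_\nu=\sum_j\nu_j\pi_j$. The policy space is *unconstrained* if it contains all stationary policies.

Let $J^{P,\pi}_\mu$ be the expected discounted return. We use the normalized return
$$\rho(P,\pi)=(1-\gamma)J_\mu^{P,\pi}\in[0,1].$$
For a difference of models or of policies, $\|\cdot\|$ is the largest $\ell^1$-norm of a row. By Theorem 3.1 of Metelli et al. (2018), the expected relative advantage of a target model is a directional derivative:
$$\mathbb A^{\bar P,\pi}_{P,\pi,\mu}=\frac{d}{d\beta}\,\rho\big(P+\beta(\bar P-P),\pi\big)\Big|_{\beta=0}.$$
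The same holds for a target policy. Throughout, $0<\epsilon\le1$.

**Definition 2.1.** A pair is *$\epsilon$-stationary* if every target in $\mathcal P$ and in $\Pi$ has expected relative advantage at most $\epsilon$.

This is the stopping rule of SPMI with greedy targets. We now fix an initial pair, with return $\rho_0$, and call a pair *safe* if its return is at least $\rho_0$.

**Definition 2.2.** A *schedule* is a finite sequence of pairs that starts at the initial pair, in which each *update* replaces either the model or the policy by an arbitrary element of its space. It is *safe* if all its pairs are safe, *improving* if every update strictly increases the return, and *complete* if it ends at an $\epsilon$-stationary pair.

Our upper bounds produce improving schedules, while our lower bounds apply to all safe schedules. Consecutive updates of the same component can be merged, so counting only model updates gives the same rates.

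## 3. Performance Improvement with a Frozen Component

We begin with a standard smoothness estimate.

**Lemma 3.1.** *Let each of $\Delta_1,\Delta_2$ be a model direction or a policy direction. At every pair,*
$$|D^2\rho[\Delta_1,\Delta_2]|\le2H^2\|\Delta_1\|\|\Delta_2\|.$$
*For a model direction $\Delta$, we also have $|D\rho[\Delta]|\le H\|\Delta\|$.*

At a pair that is not $\epsilon$-stationary, an *ascent step* picks a target with advantage above $\epsilon$ and moves that component toward it with step size $\epsilon/(16H^2)$. The direction has norm at most $2$, so by Lemma 3.1 the derivative stays at least $\epsilon/2$ during the step. Hence:

- a full step gains at least $\epsilon^2/(32H^2)$;
- any part of a step gains at least $\epsilon/4$ times its length in $\|\cdot\|$.

An *ascent path* is a concatenation of such steps, the last of which may be truncated.

**Proposition 3.2.** *Let $(P(s),\pi(s))$ be an ascent path parametrized by length. Then*
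$$\min\big\{\rho(P(s),\pi(0)),\ \rho(P(0),\pi(s))\big\}\ \ge\ \rho(P(0),\pi(0))-\tfrac12H^2s^2 .$$

The loss has no first-order term. A surplus $\sigma$ in return therefore lets one component follow the path for a length of order $\sqrt\sigma/H$ while the other stays frozen.

## 4. Overshooting Policy-Model Iteration

Consider the ridge $\eta y-(x-y)^2$ on $[0,1]^2$, with $\eta$ small. Alternating maximization from the origin advances by $\eta/2$ per round. If each coordinate instead moves to the far side of the region where the value is nonnegative, it advances by about $\sqrt{\eta y}$. The improvement that has been postponed pays for longer moves.

Overshooting Policy-Model Iteration (OPMI) applies this idea to any Conf-MDP. It maintains a simulated pair $(a,\hat b)$ and a frozen, deployed component $b$ of the same kind as $\hat b$. The model and the policy alternate in these roles, and we write $\rho(a,b)$ in either order. Set
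$$\zeta=\frac{\epsilon}{8H},\qquad\delta=\frac{\zeta^2}{16}.$$

**Algorithm 1 (OPMI).** Stop if the initial pair is $\epsilon$-stationary. Otherwise simulate one ascent step, and call the result $(a,\hat b)$, where $a$ is the component that changed. Set $b\leftarrow\hat b$ and $\lambda\leftarrow\rho_0+\delta$. Repeat the following.

1. If $(a,\hat b)$ is not $\epsilon$-stationary, simulate an ascent step to $(a^+,\hat b^+)$.
   - If $\rho(a^+,b)\ge\lambda$, set $(a,\hat b)\leftarrow(a^+,\hat b^+)$.
   - Otherwise make a *level update*. Move $a$ toward $a^+$ until $\rho(a,b)=\lambda$, and **deploy** $a$. Then set $\lambda\leftarrow\lambda+\delta$ and exchange roles: $(a,\hat b,b)\leftarrow(\hat b,a,a)$.
2. Else, if $\hat b=b$ or $\rho(a,b)<\rho(a,\hat b)$, **deploy** $a$, then **deploy** $\hat b$ if it differs from $b$, and stop.
3. Else, reset $\hat b\leftarrow b$.

**Theorem 4.1.** *OPMI deploys a complete improving schedule with at most $9H/\epsilon$ updates. It simulates at most $40H^2/\epsilon^2$ ascent steps and solves one scalar equation per level update.*

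## 5. Theoretical Analysis

### 5.1. Lower Bounds for Safe Schedules

Our first lower bound shows that no choice of improvement bound, targets or step sizes can improve substantially on Theorem 4.1.

**Theorem 5.1.** *There are absolute constants $c,\epsilon_0>0$ such that, for all $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_0$, there are Conf-MDPs with parametric model and policy spaces, and initial pairs, for which every complete safe schedule has, respectively,*

*(a) at least $c/\epsilon$ updates;*

*(b) at least $cH/(\epsilon\log(H/\epsilon))$ updates.*

*Moreover, for each $\xi\in(0,1)$, with $c$ and $\epsilon_0$ now depending on $\xi$:*

*(c) at least $c\,\epsilon^{-1+\xi}$ updates are needed in some three-state Conf-MDP with a parametric model space and unconstrained policies.*

### 5.2. Parametric Model Space

The examples behind Theorem 5.1 use more vertex models as $\epsilon$ decreases, and exponentially many in part (a). When the number of vertex models is fixed, it determines the exponent.

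**Theorem 5.2.** *Let $M\ge2$.*

*(a) If $\mathcal P$ is the convex hull of $M$ models, then for every compact convex $\Pi$ and every initial pair there is a complete improving schedule with at most*
$$C\sqrt M\,(H^2/\epsilon)^{1-1/M}$$
*updates, where $C$ is an absolute constant.*

*(b) There are $c_M,\epsilon_M>0$ such that, for all $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_M$, some Conf-MDP with $M$ vertex models and a parametric policy space has an initial pair from which every complete safe schedule needs at least*
$$c_M\,\epsilon^{-(1-1/M)}$$
*updates. For fixed $M$, its numbers of states, actions and vertex policies are polynomial in $1/\epsilon$.*

For two and four vertex models, the numbers used in the racetrack experiments of Metelli et al. (2018), the worst-case exponents are $1/2$ and $3/4$.

The exponent comes from a volume constraint. For fixed $\gamma$, a learner that has made $T$ updates can hold a surplus of order $(\epsilon T)^2$, which pays for jumps of length $\epsilon T$. In a model space of dimension $M-1$, a route can avoid shortcuts only while $T(\epsilon T)^{M-1}=O(1)$. The example in part (b) winds a corridor through the model space at this density.

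### 5.3. Comparison with SPMI

Given its targets, SPMI chooses step sizes $(\alpha,\beta)\in[0,1]^2$ that maximize the *decoupled bound* (Metelli et al., 2018, Theorems 3.3 and 4.1). In our normalization, this bound is
$$\rho(P',\pi')-\rho(P,\pi)\ \ge\ \mathbb A^{P',\pi}_{P,\pi,\mu}+\mathbb A^{P,\pi'}_{P,\pi,\mu}-\tfrac12\gamma H\,\Delta Q\,D,\tag{1}$$
$$D=D^\pi_{\mathbb E}(D^\pi_\infty+D^P_\infty)+D^P_{\mathbb E}(D^\pi_\infty+\gamma D^P_\infty).$$
Here $\Delta Q\le H$ is the range of the current Q-function. The terms $D_\infty$ and $D_{\mathbb E}$ are the maximum of the row-wise $\ell^1$-distances and their mean under the current discounted distribution.

**Theorem 5.3.** *With greedy targets, SPMI reaches an $\epsilon$-stationary pair within $8H^2/\epsilon^2$ iterations. Conversely, there are absolute constants $c,\epsilon_0>0$ such that, for $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_0$, some instance with parametric spaces forces SPMI to change the model at least $cH^2/\epsilon^2$ times before reaching such a pair, for every sequence of targets. With unconstrained policies, the same holds with $cH^2\epsilon^{-2+2\xi}$, for each $\xi\in(0,1)$ and constants depending on $\xi$.*

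This lower bound allows the iterations in which SPMI moves both components.

## 6. Discussion and Conclusions

In the worst case, the number of updates deployed by SPMI can be reduced to the order of its square root. No safe alternating learner can gain more than a further logarithmic factor.

**Why not change both components at once?** A learner that knows the process and can replace both components simultaneously can jump to an optimal pair. Our bounds measure the cost of having to operate the intermediate pairs.

**What does overshooting cost?** The deployed return of OPMI rises only by $\delta$ per update until the last two updates. The method suits applications where changes are expensive and early gains matter less. It also relies on exact evaluation of returns.

**What remains open?** We have not removed the logarithm in Theorem 5.1(b). For fixed $M$, we have determined neither the dependence on $H$ nor the exponent for unconstrained policies.

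## References

Adler, S. L. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D*, 23, 1981.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

Huang, J., Chen, J., Zhao, L., Qin, T., Jiang, N., and Liu, T.-Y. Towards deployment-efficient reinforcement learning: Lower bound and optimality. arXiv:2202.06450, 2022.

Jarre, F. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28, 2013.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Metelli, A. M. Performance improvement bounds for Lipschitz configurable Markov decision processes. arXiv:2402.13821, 2024.

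Metelli, A. M., Mutti, M., and Restelli, M. Configurable Markov decision processes. *ICML*, 2018.

Pirotta, M., Restelli, M., Pecorino, A., and Calandriello, D. Safe policy iteration. *ICML*, 2013.

Silva, R., Farina, G., Melo, F. S., and Veloso, M. A theoretical and algorithmic analysis of configurable MDPs. *ICAPS*, 2019.

Young, D. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the AMS*, 76, 1954.

## Appendix A. Proofs and Derivations

**Proof of Lemma 3.1.** Write $\rho=(1-\gamma)\sum_t\gamma^tr_t$, where $r_t$ is the expected reward at time $t$. This term is multilinear in $t$ copies of the model and $t+1$ copies of the policy. If some copies are replaced by signed kernels, its absolute value is at most the product of their norms.

A first model derivative of $r_t$ has $t$ terms, and a second derivative has at most $t(t+1)$ terms. The claims follow from
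$$(1-\gamma)\sum_t t\gamma^t=\gamma H,\qquad(1-\gamma)\sum_tt(t+1)\gamma^t=2\gamma H^2.\qquad\square$$

**Proof of Proposition 3.2.** Let $s_P$ and $s_\pi$ be the lengths of the model and policy portions of the path up to $s$, so that $s_P+s_\pi=s$. The function $u\mapsto\rho(P(u),\pi(0))$ is constant on policy segments. On model segments, Lemma 3.1 gives
$$\frac d{du}\rho(P(u),\pi(0))\ge\frac d{du}\rho(P(u),\pi(u))-2H^2\|\pi(u)-\pi(0)\|\ge-2H^2s_\pi .$$
The total loss is at most $2H^2s_Ps_\pi\le H^2s^2/2$. The other inequality is symmetric. $\square$

**Proof of Theorem 4.1.** The simulated return $\rho(a,\hat b)$ never decreases, because a reset occurs only when $\rho(a,b)\ge\rho(a,\hat b)$.

Split the execution into rounds at the level updates. Let $\sigma$ be the value of $\rho(a,\hat b)-\lambda$ at the start of a round, where $\hat b=b$. A full ascent step gains at least $2\zeta^2$, so in the first round $\sigma\ge2\zeta^2-\delta\ge(1.3\zeta)^2$.

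Consider a round with $\sqrt\sigma\ge1.3\zeta$. The inequality $\rho(a,b)\ge\lambda$ holds at its start and is preserved throughout. A step with $\rho(a^+,b)<\lambda$ must therefore change $a$, and the point required by the level update exists by continuity.

Suppose the round ends with a level update. From its last reset, or from its start if there was none, the simulated pair followed an ascent path of some length $s$. This path began with $\hat b=b$ and return at least $\lambda+\sigma$, and it ended with $\rho(a,b)=\lambda$. Proposition 3.2 gives $s\ge\sqrt{2\sigma}/H$. The simulated return thus increased by at least
$$\epsilon s/4\ge2\sqrt2\,\zeta\sqrt\sigma.\tag{2}$$
The next round starts with
$$\sigma'\ge\sigma+2\sqrt2\,\zeta\sqrt\sigma-\zeta^2/16\ge(\sqrt\sigma+\zeta)^2,$$
where the last inequality uses $\sqrt\sigma\ge1.3\zeta$. By induction, after $k$ level updates,
$$\sigma\ge(k+1)^2\zeta^2.\tag{3}$$

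Since $\sigma\le1$, there are at most $1/\zeta-1$ level updates. There are also at most $1/(2\zeta^2)$ full steps, and only a level update truncates a step. A reset is followed by a step or by termination. So OPMI terminates after at most $40H^2/\epsilon^2$ steps and $1/\zeta+1\le9H/\epsilon$ updates.

During a round, the deployed return is $\lambda-\delta$, and deploying $a$ raises it to at least $\lambda$. The test in line 2 makes a final deployment of $\hat b$ a strict improvement too. The last pair is $\epsilon$-stationary. $\square$

**Proof of Theorem 5.2(a).** Let $T\le9H/\epsilon$ be the least number of updates in a complete improving schedule. We may assume $T\ge32$.

Put $\lambda_n=\rho_0+n\delta$. Call a policy *$n$-reachable* if some improving schedule with at most $n$ updates ends at a pair that contains this policy and has return at most $\lambda_n$. Define the nondecreasing sequence
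$$v_n=\sup\{\rho(P,\pi):P\in\mathcal P,\ \pi\text{ is }n\text{-reachable}\}.$$

OPMI makes at least $T-2$ level updates, and its frozen component is a policy in every other round. Applying (3) with $k=n-1$ or $k=n$ gives $v_n\ge\lambda_n+n^2\zeta^2$ for $1\le n\le T-2$.

For $T/2\le n\le T-2$, choose an $n$-reachable policy $\pi^{(n)}$ and a maximizer $P^{(n)}$ of $\rho(\cdot,\pi^{(n)})$ such that
$$\rho(P^{(n)},\pi^{(n)})>v_n-\zeta^2\ge\lambda_{n+1}+(T\zeta/4)^2.\tag{4}$$

*There are no shortcuts.* We claim that, for indices in this range with $j\ge i+2$,
$$\rho(P^{(j)},\pi^{(i)})<\lambda_{i+1}.\tag{5}$$
Suppose not. Follow a schedule that reaches $\pi^{(i)}$, and then run the loop of OPMI with $b=\pi^{(i)}$, $(a,\hat b)=(P^{(j)},\pi^{(j)})$ and $\lambda=\lambda_{i+1}$. The invariant $\rho(a,b)\ge\lambda$ holds, and the deployed return is below $\lambda$.

The loop cannot stop in its first two rounds, since this would give a complete improving schedule with at most $i+3<T$ updates. The first round does not decrease the simulated return. By (4), the second round then starts with $\hat b=b$ and $\sigma\ge(T\zeta/4)^2$, so by (2) it gains at least $\zeta^2$. It ends by deploying the simulated policy at level $\lambda_{i+2}$. Thus $v_{i+2}>v_j$, a contradiction.

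*Packing.* Put $d=M-1$ and describe a model by its first $d$ weights $x\in\mathbb R^d$. Then $\|P_x-P_{x'}\|\le2\sqrt d\,|x-x'|$, where $|\cdot|$ is the Euclidean norm. Let $x_n$ represent $P^{(n)}$, and let $g_n$ be the gradient of $x\mapsto\rho(P_x,\pi^{(n)})$ at $x_n$. Optimality gives $\langle g_n,x_n-x\rangle\ge0$ for every feasible $x$.

Set $L=4dH^2$ and $p_n=x_n+g_n/(2L)$. By Lemma 3.1, $|p_n|\le2$. Combining (4), (5) and Lemma 3.1, for $j\ge i+2$ we obtain
$$\begin{aligned}(T\zeta/4)^2&\le\langle g_i,x_i-x_j\rangle+L|x_i-x_j|^2\\&\le\langle g_i-g_j,x_i-x_j\rangle+L|x_i-x_j|^2\ \le\ L|p_i-p_j|^2.\end{aligned}$$

Taking every other index gives at least $T/8$ points in a ball of radius $2$, at mutual distances at least $r=T\epsilon/(64\sqrt d\,H^2)\le1$. Comparing volumes yields $T/8\le(5/r)^d$. Hence $T^{d+1}\le8(320\sqrt d\,H^2/\epsilon)^d$, which is the claim. $\square$

## Appendix B. Examples of Conf-MDPs

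Throughout this appendix, $\gamma\ge1/2$ and $\epsilon$ is sufficiently small.

Several examples are *sampling processes*. Each vertex policy always plays one action, and each vertex model carries a label. During each of the first $n$ steps, the state records the label and the action. The process then remains in its current state and receives a reward determined by the record. Earlier rewards are zero.

Under $(P_\omega,\pi_\nu)$, the labels and actions are independent draws from $\omega$ and $\nu$. The return $\rho$ is $\gamma^n$ times the expected final reward.

**Lemma B.1.** *Let $X,Y$ be polytopes, and let $f$ be a real polynomial of degree at most $q$ with $|f|\le K$ on $X\times Y$. There is a sampling process, with vertex models and policies indexed by the vertices of $X$ and $Y$, such that*
$$\rho(P_\omega,\pi_\nu)=\mathrm{const}+c_1f(x,y),$$
*where $x$ and $y$ are the means of $\omega$ and $\nu$. The constant $c_1$ is bounded below by a positive function of $q$ and $K$ alone. At an $\epsilon$-stationary pair,*
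$$c_1\,Df(x,y)[\dot x,\dot y]\le2\epsilon\quad\text{whenever }(x+\dot x,y+\dot y)\in X\times Y.\tag{6}$$

*Proof.* Polarizing the degree-$q$ homogenization of $f$ gives the multi-affine function
$$F(z_1,\dots,z_q)=\frac1{q!}\sum_{\emptyset\ne I\subseteq\{1,\dots,q\}}(-1)^{q-|I|}|I|^q\,f\Big(\frac1{|I|}\sum_{i\in I}z_i\Big).$$
It satisfies $F(z,\dots,z)=f(z)$, and $|F|\le K':=(2q)^qK$ on $(X\times Y)^q$. Take $n=q$ and final reward $1/2+F/(2K')$. Independence gives the identity with $c_1=\gamma^q/(2K')$. The left side of (6) is the sum of a model advantage and a policy advantage. $\square$

Call two safe pairs *adjacent* if they share the policy or if $\|\omega-\omega'\|_1\le1/50$. The *depth* of an instance is the least number of links in a chain of adjacent safe pairs that joins the initial pair to an $\epsilon$-stationary pair. Every complete safe schedule is such a chain.

### B.1. A travelling wave: proof of Theorem 5.1(a)

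For $y\in\mathbb C^N\cong\mathbb R^{2N}$, define a measure of total mass $|y|^2$ on the circle:
$$m_y(dt)=\Big|\sum_{k=1}^Ny_ke^{\mathrm ikt}\Big|^2\frac{dt}{2\pi}.$$
Let $X=Y$ be a polytope lying between the centered balls of radii $3$ and $4$. Set $h=10^{-4}/17$ and $r=4\pi/(hN)$, with $N$ large enough that $r\le1/2$. Let $W(y)$ be the $m_y\otimes m_y$-measure of the pairs at circular distance greater than $r$. Apply Lemma B.1 to
$$f(x,y)=h\int\sin t\;m_y(dt)-(|y|^2-1)^2-W(y)-|x-y|^2.$$
This polynomial has degree four and is bounded independently of $N$.

Start at $x=y=N^{-1/2}(1,\dots,1)$. The density of $m_y$ is then the Fejér kernel, which is even and at most $\pi/(2Nt^2)$ on $[-\pi,\pi]$. Its mass outside $[-r/2,r/2]$ is at most $h/2$. Hence $W\le h$ and $f\ge-h$ initially.

*Progress is slow.* At a safe pair, the three penalties sum to at most $17h=10^{-4}$. Thus $|x-y|\le0.01$ and $\big||y|^2-1\big|\le0.01$. Averaging in the definition of $W$ shows that some arc $[t-r,t+r]$ has mass at least $0.98$. Call such a $t$ a *center*. The initial pair has center $0$.

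Adjacent pairs satisfy $|y-y'|\le0.1$, because $|x-x'|\le4\|\omega-\omega'\|_1$. By Cauchy–Schwarz, their measures differ on any arc by at most $|y-y'|(|y|+|y'|)\le0.21$. Their central arcs must therefore intersect, so their centers are within $2r$.

*There is no early stationary pair.* Suppose a safe pair has a center in $[-1/2,1/2]$. Then
$$\int\cos t\;m_y(dt)\ge0.98\cos1-0.03>0.4.$$
The map $y_k\mapsto e^{-\mathrm ik\theta}y_k$ rotates $m_y$ by $\theta$ and preserves $|y|$ and $W$. Take $\dot x_k=\dot y_k=-\mathrm i(k/N)y_k$. This direction is feasible, since its norm is at most $|y|$. All three penalties have zero derivative along it, so $Df[\dot x,\dot y]\ge0.4h/N$.

For $N=\lfloor c/\epsilon\rfloor$ with $c$ small, this violates (6). The depth is therefore at least $1/(4r)=\Omega(1/\epsilon)$. $\square$

### B.2. A ladder of rare events: proof of Theorem 5.1(b)

Let $n=\lfloor H\rfloor$, so that $\gamma^n\ge1/4$, and let $n'=\lfloor n/(2\ln(H/\epsilon))\rfloor$. If $n'=0$, the claim follows from part (a). Otherwise set $N=\lfloor n'/(240\epsilon)\rfloor$.

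Use a sampling process with $n$ steps, whose labels and actions lie in $\{0,\dots,N\}$. Let $I$ be the largest label and $I'$ the largest among the first $n'$ labels. Define $K$ and $K'$ in the same way for actions. The final reward is
$$\frac9{10}\mathbf 1\{|I-K|\le1\}+\frac{I'+K'}{20N}.$$
Initially, $\omega$ and $\nu$ are point masses at $0$.

*Progress is slow.* At a safe pair, $\Pr(|I-K|>1)\le1/9$. The least medians of $I$ and $K$ then differ by at most one, since otherwise independence would make this probability at least $1/4$. An update leaves one median unchanged, so it raises the larger median by at most one.

*There is no early stationary pair.* Let $k(\omega)$ be the largest $k$ with $\omega(\{k,\dots,N\})\ge1/(2n')$. Then
$$\Pr(I<k(\omega))\le e^{-n/(2n')}\le\epsilon/H<1/2.$$
In particular, $k(\omega)$ is at most the median of $I$. The same statements hold for $\nu$ and $K$.

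Suppose $k=\min\{k(\omega),k(\nu)\}<N$. By symmetry, assume $k=k(\omega)$. Take as target the law of $\max\{i,k+1\}$ with $i\sim\omega$. By multilinearity, its advantage is $\gamma^n$ times the sum, over the $n$ labels, of the expected change in reward when that label alone is modified in this way.

A modification never lowers $I'$. For each of the first $n'$ labels, it raises $I'$ whenever $I'\le k$, which has probability at least $1/2$ by the choice of $k$. It can turn the indicator from one to zero only if $K<k$, which has probability at most $\epsilon/H$. The advantage is therefore at least
$$\gamma^n\Big(\frac{n'}{40N}-\epsilon\Big)\ge\frac{5\epsilon}4.$$
So both medians equal $N$ at every safe $\epsilon$-stationary pair, and at least $N$ updates are needed. $\square$

### B.3. Unconstrained policies: proof of Theorem 5.1(c)

Fix an even integer $p\ge1/\xi$ and let $\kappa(z)=\min\{1,z^p\}$. In this example, constants depend only on $p$. We use small constants $\tau,h>0$, chosen in that order, and set
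$$N=\tau h\,\epsilon^{-(1-1/p)}/6,\qquad U(i,j)=\frac hN(i+j)-\kappa(i-j).$$

Vertex models and actions are indexed by a grid in $[0,N]$ that contains both endpoints and has mesh at most $\epsilon/(p+1)$. The initial state has reward zero. From it, model $i$ and action $j$ lead to an absorbing state of reward one with probability $(1+U(i,j))/2$, and otherwise to an absorbing state of reward zero.

A policy matters only through its first action distribution $\nu$. We have $\rho=\gamma(1+\mathbb EU(i,j))/2$ for independent $i\sim\omega$ and $j\sim\nu$. Start with both distributions at $0$.

*Progress is slow.* At a safe pair, $m:=\mathbb E\kappa(i-j)\le2h$. Let $b$ be the least median of $\nu$. For each $i$, we have $|i-j|\ge|i-b|$ with probability at least $1/2$. Also, $\kappa(z+z')\le2^p(\kappa(z)+\kappa(z'))$. Hence, with $C_1=3\cdot2^p$,
$$\mathbb E\kappa(i-b)\le C_1m,\qquad\mathbb E\kappa(j-b)\le C_1m.\tag{7}$$
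For small $h$, both distributions put mass at least $0.9$ within $1/8$ of $b$. Adjacent pairs therefore have medians within $1/4$.

*There is no early stationary pair.* The function $U$ is $(p+1)$-Lipschitz in each argument. By rounding to the grid, an $\epsilon$-stationary pair satisfies
$$\Gamma:=\mathbb E\big[U(\varphi(i),j)+U(i,\varphi(j))-2U(i,j)\big]\le10\epsilon\tag{8}$$
for every map $\varphi:[0,N]\to[0,N]$.

Suppose the pair is safe and $b\le N-1$. Put $s=4(C_1(m+\epsilon))^{1/p}$, which is at most $1/4$ for small $h$ and $\epsilon$. Call $z$ *near* if $|z-b|\le1/4$, and *far* otherwise. Define
$$\varphi(z)=\begin{cases}z+\tau(b+s-z)&z\text{ near},\\ b&z\text{ far}.\end{cases}$$

Let $q=\Pr(i\text{ far})+\Pr(j\text{ far})$, and let $m_{\rm far}$ be the contribution to $m$ from pairs with a far member. When one variable is far, the other is within $1/8$ of $b$ with probability at least $1/2$. Thus $q\le4\cdot8^pm_{\rm far}$. We bound $\Gamma$ in three parts.

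1. *The linear term.* By (7) and Jensen's inequality, $\mathbb E[|i-b|\mathbf 1\{i\text{ near}\}]\le s/4$. Thus $\mathbb E[\varphi(i)-i]\ge\tau s/4-N\Pr(i\text{ far})$, and likewise for $j$. The contribution is at least $\tau hs/(2N)-hq$.

2. *The penalty when both are near.* Let $\Psi=2\kappa(i-j)-\kappa(\varphi(i)-j)-\kappa(i-\varphi(j))$. The truncation in $\kappa$ is inactive, so Taylor's formula gives
$$\Psi\ge\tau p(i-j)^p-C\tau^2\big(|i-b|^p+|j-b|^p+s^p\big).$$
The contribution is at least $\tau(m-m_{\rm far})-C_2\tau^2(m+\epsilon)$, with $C_2$ independent of $\tau$ and $h$.

3. *The penalty when at least one is far.* Here
$$\Psi\ge\kappa(i-j)-\mathbf 1\{i\text{ far}\}\big(\kappa(j-b)+p\tau\big)-\mathbf 1\{j\text{ far}\}\big(\kappa(i-b)+p\tau\big).$$
By independence, the contribution is at least $m_{\rm far}-q(C_1m+p\tau)$.

Choose $\tau\le\min\{1/2,1/C_2\}$ and $h$ small enough that $4\cdot8^p(2C_1h+p\tau+h)\le1/2$. Adding the three parts gives
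$$\Gamma\ge\frac{\tau hs}{2N}+\tau m-C_2\tau^2(m+\epsilon)\ge\frac{2\tau h\,\epsilon^{1/p}}N-\epsilon=11\epsilon.$$
This violates (8). Hence the depth is at least $4(N-1)=\Omega(\epsilon^{-1+\xi})$. $\square$

### B.4. A winding corridor: proof of Theorem 5.2(b)

Let $d=M-1$. In this example, constants depend only on $d$. For an integer $m\ge1$ and a small constant $c_0\le1/100$, set
$$\Lambda=2^m,\qquad K=(d-1)m,\qquad h=c_0^2/\Lambda^2,\qquad w_k=2^{-(k\bmod m)}.$$
Let $Y$ be the box of vectors $(y_0,\dots,y_K)\in\mathbb C^{K+1}$ whose real and imaginary parts lie in $[-2,2]$ and satisfy $\operatorname{Re}y_0\ge1/2$. Write $u_i=y_{im}$ for $0\le i<d$. Define
$$r_0=2+\operatorname{Im}u_0,\qquad r_i=2^{i+1}+r_{i-1}\operatorname{Re}u_i,$$
$$Z(y)=(r_0\operatorname{Im}u_1,\ \dots,\ r_{d-2}\operatorname{Im}u_{d-1},\ r_{d-1})\in\mathbb R^d.$$
For $d=1$, this means $Z=r_0$.

Let $X\subset\mathbb R^d$ be a simplex containing a centered ball of sufficiently large constant radius. It has $M$ vertices. Apply Lemma B.1 to
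$$f(x,y)=h\operatorname{Im}y_0-\sum_{k\le K}w_k(|y_k|^2-1)^2-\sum_{k<K}w_k|y_{k+1}-y_k^2|^2-|x-Z(y)|^2.$$
The degree is at most $\max\{4,2d\}$. Since $\sum_kw_k\le2d$, the bound on $|f|$ is independent of $m$. The box has $4\Lambda^{2(d-1)}$ vertices, so the size of the process is polynomial in $\Lambda$. Start at $y=(1,\dots,1)$ and $x=Z(y)$, where $f=0$.

*Phases of a safe pair.* Safety implies that $\operatorname{Im}y_0\ge0$ and that the penalties sum to at most $2h$. Hence $\big||y_k|-1\big|$ and $|y_{k+1}-y_k^2|$ are at most
$$e_k=\sqrt{2h/w_k}\le2c_0.$$
It follows that $\arg y_{k+1}-2\arg y_k$ is within $2e_k$ of $2\pi\mathbb Z$. Iterating $m$ times, the distance of $\arg u_{i+1}-\Lambda\arg u_i$ from $2\pi\mathbb Z$ is at most
$$\sum_{l=0}^{m-1}2^{m-1-l}\cdot2\sqrt{2h}\,2^{l/2}\le5c_0.$$
We can therefore choose real arguments $\Phi_i$ of $u_i$, uniquely, such that
$$\Phi_0\in[0,\pi/2),\qquad|\Phi_{i+1}-\Lambda\Phi_i|\le5c_0.\tag{9}$$
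They depend only on $y$, and all are zero initially.

*Progress is slow.* When every $|u_i|=1$, induction gives $1\le r_i\le2^{i+2}-1$. Moreover,
$$r_{d-1}=Z_d,\qquad r_{i-1}u_i=r_i-2^{i+1}+\mathrm iZ_i\quad(1\le i<d).$$
Taking moduli and dividing recovers $u_{d-1},\dots,u_1$, and finally $\operatorname{Im}u_0$, as Lipschitz functions of $Z$.

Now take two safe pairs with the same $x$. Their values of $Z$ differ by at most $2\sqrt{2h}$. Since $w_{im}=1$, normalizing the $u_i$ to unit modulus changes $Z$ by $O(\sqrt h)$. Also, $\cos\Phi_0\ge0.4$ at both pairs. Hence there is a constant $C$, independent of $c_0$ and $m$, such that $|\Phi_0-\Phi_0'|\le C\sqrt h$ and each $\Phi_i-\Phi_i'$ is within $C\sqrt h$ of $2\pi\mathbb Z$.

Choose $c_0$ with $(C+10)c_0<\pi$. If $|\Phi_i-\Phi_i'|\le C\sqrt h$, then (9) gives $|\Phi_{i+1}-\Phi_{i+1}'|<\pi$, and therefore $|\Phi_{i+1}-\Phi_{i+1}'|\le C\sqrt h$. By induction, a safe policy update changes $\Phi_{d-1}$ by at most $C\sqrt h$. A model update does not change it.

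*There is no early stationary pair.* Suppose a safe pair has $\Phi_0\le1/2$. Take
$$\dot y_k=\tfrac14\mathrm i\,2^{k-K}y_k,\qquad\dot x=DZ(y)[\dot y].$$
We have $0.98\le|y_k|\le1.02$ and $\operatorname{Re}(y_0+\dot y_0)\ge0.98\cos(1/2)-0.255>1/2$, so $y+\dot y\in Y$. Both $x$ and $\dot x$ are bounded by constants that do not depend on $X$, so $x+\dot x\in X$ by our choice of $X$.

The two sums in $f$ are invariant under $y_k\mapsto e^{\mathrm i2^k\theta}y_k$, and $x-Z(y)$ has zero derivative in the chosen direction. Thus
$$Df[\dot x,\dot y]=\tfrac14h\,2^{-K}\operatorname{Re}y_0\ge\tfrac18c_0^2\Lambda^{-(d+1)}.$$
Let $\Lambda$ be the largest power of two for which the right side exceeds $2\epsilon/c_1$. Then $\Lambda=\Theta(\epsilon^{-1/(d+1)})$, and (6) fails.

Every safe $\epsilon$-stationary pair therefore has $\Phi_0>1/2$. By (9), it has $\Phi_{d-1}\ge(1/2-5c_0)\Lambda^{d-1}\ge\Lambda^{d-1}/4$. The number of updates is at least
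$$\frac{\Lambda^{d-1}}{4C\sqrt h}=\Omega(\Lambda^d)=\Omega(\epsilon^{-(1-1/M)}).\qquad\square$$

### B.5. SPMI on these examples: proof of Theorem 5.3

*Upper bound.* If a greedy target has advantage above $\epsilon$, moving that component alone with step size $t$ makes the right side of (1) at least $t\epsilon-2H^2t^2$. At $t=\epsilon/(4H^2)$, this equals $\epsilon^2/(8H^2)$. SPMI gains at least as much, and the total gain is at most one.

*Lower bounds.* Modify the instance of B.1 or B.3 in two ways. First add two unreachable absorbing states, with rewards zero and one. Then add to every state a tag recording the vertex model used in the last transition, with a fixed initial tag. Returns, advantages and depth are unchanged, but now
$$\Delta Q=H,\qquad D^P_{\mathbb E}=D^P_\infty=\|\omega'-\omega\|_1.$$

Fix an iteration, with arbitrary targets and selected step sizes $(\alpha,\beta)$. At $(t\alpha,t\beta)$, the right side of (1) has the form $tA-t^2G$, where
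$$G\ge\tfrac12\gamma^2H^2\|\omega'-\omega\|_1^2\ge\tfrac18H^2\|\omega'-\omega\|_1^2.$$
This expression is maximized over $[0,1]$ at $t=1$, so $A\ge2G$. Consequently the whole segment between consecutive iterates is safe, and the iteration gains at least $G$.

Let $\ell_1,\dots,\ell_T$ be the nonzero $\ell^1$-displacements of the model weights until an $\epsilon$-stationary pair is reached. The total gain is at most one, so $\sum_i\ell_i^2\le8/H^2$.

Cut the polygonal trajectory into pieces of model length at most $1/50$. Their endpoints form a chain of adjacent safe pairs. If the instance has depth $D_0$, it follows that $\sum_i\ell_i\ge(D_0-1)/50$. By Cauchy–Schwarz,
$$T\ge\frac{H^2}{8}\Big(\frac{D_0-1}{50}\Big)^2.$$
The depths $\Omega(1/\epsilon)$ from B.1 and $\Omega(\epsilon^{-1+\xi})$ from B.3 give the two claims. $\square$
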